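# A Short Proof of Model Consistency for Early-Stopped Dual Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao, Molinari, Villa and Liang proved that dual gradient descent, run on slightly noisy data and stopped early, returns a point on the same low-complexity manifold as the ground truth. Their proof combines a stability estimate, a convergence rate for the dual iteration and an identification theorem. We give a short proof that needs none of the three. It rests on one inequality, the strong monotonicity of the subdifferential, and it treats the stopping time and the interval around it together. It also shows that the model is recovered from an iteration independent of the noise level $\delta$ until an iteration of order $1/\delta$.

**Key words.** linear inverse problems, early stopping, dual gradient descent, partial smoothness, model consistency.

## 1 Introduction

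A linear inverse problem asks for an unknown $w^\dagger\in\mathbb R^p$, given a nonzero matrix $X\in\mathbb R^{n\times p}$ and an observation $y_\delta$ with
$$
\|y_\delta-y^\dagger\|\le\delta,\qquad y^\dagger=Xw^\dagger. \tag{1.1}
$$
The data rarely determine $w^\dagger$, so prior information has to be added.

### 1.1 Regularization

The prior is encoded by a convex function $R$, such as the $\ell_1$-norm, total variation or the nuclear norm. Fix $\alpha>0$ and consider
$$
\min_{w\in\mathbb R^p}\Big\{R_\alpha(w):=R(w)+\frac\alpha2\|w\|^2\Big\}\quad\text{subject to}\quad Xw=y_\delta. \tag{$P_\delta$}
$$
An exact solution would fit the noise. Iterative regularization avoids this by interrupting an algorithm for $(P_\delta)$ after $k_\delta$ steps.

### 1.2 Model consistency

The structure of $w^\dagger$, for instance its support or its rank, defines a manifold $\mathcal M\ni w^\dagger$ called the model. A method is *model consistent* if its output lies in $\mathcal M$ once the noise is small. The main theorem of Gao, Molinari, Villa and Liang [1, Theorem 4.2] states that dual gradient descent (DGD) has this property at the stopping time and on an interval around it. We reprove that theorem here.

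### 1.3 Related work

**Iterative regularization.** Villa, Matet, Vũ and Rosasco [2] showed that DGD reaches an error of order $\delta^{1/2}$ after order $1/\delta$ steps. The residual of the method is known to be nonincreasing; see [3] for the $\ell_1$-norm and Jin and Wang [4, proof of Lemma 2.2] for strongly convex regularizers. Jin and Wang also bound the primal error by the product of the residual and the size of the dual variable. We use both ideas. We also borrow a classical device from the analysis of Landweber iteration [5]: compare noisy and exact iterates at one fixed index, and rely on monotonicity afterwards.

**Model consistency.** For variational regularization the property was established by Vaiter, Peyré and Fadili [6], using partial smoothness [7, 8]. For the $\ell_1$-norm, Osher et al. [9] proved sign consistency of the early-stopped iteration. For general partly smooth regularizers, the only earlier proof we know is that of [1]. It has two stages. At the stopping time, it combines the error estimate of [2] with the identification theorem of Qin and Liang [10]. It then reaches neighbouring indices through an $O(k^{-1/2})$ bound on the steps of the noisy dual sequence. From [1, 10] we keep the idea of locating the sum of an iterate and its subgradient in a "local union". From [1] we also keep the linear accumulation of noise in the dual variable.

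### 1.4 Contribution of this work

The simplification comes from the fact that model consistency needs no rate of convergence. It is enough that the residual and the dual error are small at one fixed iteration, because afterwards the first cannot grow and the second grows by $O(\delta)$ per step.

- We prove the theorem of [1], with the same threshold on the stopping time, from the two textbook facts (2.1) and (2.2). The complete argument is Lemma 3.1 and the proof of Theorem 4.2.
- The argument gives an explicit form for the interval. Its left end does not depend on $\delta$, and its right end is proportional to $1/\delta$. The data $y_\delta$ need not lie in the range of $X$.

**Paper organization.** Section 2 fixes notation, Section 3 describes DGD, and Section 4.1 proves the theorem. Section 4.2 discusses the hypotheses and is not used in the proof.

## 2 Mathematical background

### 2.1 Notation and definitions

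We write $\mathcal B(w,\epsilon)$ for an open Euclidean ball, $\mathrm{bdy}$ for the boundary and $\mathrm{ri}$ for the relative interior. The distance to the empty set is $+\infty$. Throughout, $R:\mathbb R^p\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous.

We have $\partial R_\alpha(w)=\partial R(w)+\alpha w$. Adding the subgradient inequalities of $R$ at two points therefore gives *strong monotonicity*:
$$
\alpha\|w-w'\|^2\le\langle z-z',\,w-w'\rangle\qquad\text{for } z\in\partial R_\alpha(w),\ z'\in\partial R_\alpha(w'). \tag{2.1}
$$
The point $\mathrm{prox}_{\alpha^{-1}R}(x)$ is the unique minimizer of $R+\frac\alpha2\|\cdot-x\|^2$. Its optimality condition reads
$$
w=\mathrm{prox}_{\alpha^{-1}R}(\alpha^{-1}z)\iff z\in\partial R_\alpha(w). \tag{2.2}
$$
By (2.1) and the Cauchy–Schwarz inequality, this $w$ is a Lipschitz function of $z$.

### 2.2 Partial smoothness

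The following notion is due to Lewis [7]. We state it in the convex form used in [1].

**Definition 2.1 (Partly smooth function).** Let $w^\dagger\in\mathcal M\subset\mathbb R^p$ and $\partial R(w^\dagger)\ne\emptyset$. The function $R$ is partly smooth at $w^\dagger$ relative to $\mathcal M$ if the following hold.

- **(Smoothness)** Near $w^\dagger$, the set $\mathcal M$ is a $C^2$ manifold and $R|_{\mathcal M}$ is $C^2$.
- **(Sharpness)** The normal space of $\mathcal M$ at $w^\dagger$ is the linear subspace parallel to the affine hull of $\partial R(w^\dagger)$.
- **(Continuity)** The restriction of $\partial R$ to $\mathcal M$ is continuous near $w^\dagger$.

## 3 Iterative Regularization

**Dual gradient descent.** The dual of $(P_\delta)$ is the minimization of $R_\alpha^*(-X^\top v)+\langle y_\delta,v\rangle$ over $v\in\mathbb R^n$, where $R_\alpha^*$ is the convex conjugate. DGD is the gradient method for this problem, with step size $\gamma=\alpha\|X\|^{-2}$ and starting point $v_\delta^{(0)}=0$. We need only its explicit form:
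$$
z_\delta^{(k)}=-X^\top v_\delta^{(k)},\qquad
w_\delta^{(k)}=\mathrm{prox}_{\alpha^{-1}R}\big(\alpha^{-1}z_\delta^{(k)}\big),\qquad
v_\delta^{(k+1)}=v_\delta^{(k)}+\gamma\big(Xw_\delta^{(k)}-y_\delta\big). \tag{3.1}
$$
The subscript $0$ refers to the exact data $y^\dagger$. By (2.2), $z_\delta^{(k)}\in\partial R_\alpha(w_\delta^{(k)})$.

**Stopping time.** As in [1, 2], fix $c>0$ and select, in any way,
$$
k_\delta\in\big\{\lfloor c/\delta\rfloor,\dots,2\lfloor c/\delta\rfloor\big\},\qquad c_\delta:=\delta k_\delta. \tag{3.2}
$$

**Lemma 3.1.** *Suppose $-X^\top v^\dagger\in\partial R_\alpha(w^\dagger)$. Then for all $k\ge0$,*
$$
\|Xw_\delta^{(k+1)}-y_\delta\|\le\|Xw_\delta^{(k)}-y_\delta\|
\qquad\text{and}\qquad
\|v_\delta^{(k+1)}-v^\dagger\|\le\|v_\delta^{(k)}-v^\dagger\|+\gamma\delta .
$$

**Proof.** Put $W(v)=\mathrm{prox}_{\alpha^{-1}R}(-\alpha^{-1}X^\top v)$, so that one step of (3.1) is the map $G(v)=v+\gamma(XW(v)-y_\delta)$. For $a=v-v'$ and $b=W(v)-W(v')$, inequality (2.1) reads $\langle a,Xb\rangle\le-\alpha\|b\|^2$. Hence
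$$
\|G(v)-G(v')\|^2=\|a+\gamma Xb\|^2\le\|a\|^2-\gamma\big(2\alpha-\gamma\|X\|^2\big)\|b\|^2\le\|v-v'\|^2 .
$$
The pair $v_\delta^{(k+1)},v_\delta^{(k)}$ gives the first claim. The pair $v_\delta^{(k)},v^\dagger$ gives the second, because $W(v^\dagger)=w^\dagger$ by (2.2), and so $\|G(v^\dagger)-v^\dagger\|\le\gamma\delta$. $\square$

## 4 Model Consistency of Iterative Regularization

Two more notions from [1] enter the statement.

**Definition 4.1 (Nondegenerate source condition).** A dual solution $v^\dagger$ of the noiseless problem satisfies this condition if
$$
z^\dagger:=-X^\top v^\dagger\in\mathrm{ri}\big(\partial R_\alpha(w^\dagger)\big). \tag{SC}
$$

For $\epsilon>0$, the *local union* and its radius at $w^\dagger+z^\dagger$ are
$$
\mathcal U_\epsilon=\bigcup_{w\in\mathcal M\cap\mathcal B(w^\dagger,\epsilon)}\big(w+\partial R_\alpha(w)\big),
\qquad
r=\mathrm{dist}\big(w^\dagger+z^\dagger,\mathrm{bdy}(\mathcal U_\epsilon)\big).
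$$

### 4.1 Model consistency of DGD

**Theorem 4.2 (Model consistency of DGD [1]).** *Assume that*

- *i) $w^\dagger$ is the unique solution of $(P_0)$, and $v_0^{(k)}$ converges to a dual solution $v^\dagger$;*
- *ii) $v^\dagger$ satisfies* (SC)*;*
- *iii) $R$ is partly smooth at $w^\dagger$ relative to $\mathcal M$;*
- *iv) for some $\epsilon>0$, we have $\ \limsup_{\delta\to0}\alpha c_\delta\|X\|^{-1}<r$.*

*Then for all sufficiently small $\delta>0$ there are integers $0<\underline k<k_\delta<\overline k$ such that*
$$
w_\delta^{(k)}\in\mathcal M\qquad\text{for all }k\in[\underline k,\overline k].
$$
*In particular, $w_\delta^{(k_\delta)}\in\mathcal M$. Moreover, for any $\tau>\limsup_{\delta\to0}c_\delta$ with $\alpha\tau\|X\|^{-1}<r$, one can take $\overline k=\lfloor\tau/\delta\rfloor$ and $\underline k$ independent of $\delta$ and $y_\delta$.*

In [1], assumption iv) is written $\alpha c_\delta\|X\|^{-1}<r$, with $c_\delta$ treated as a constant: the proof there absorbs terms that vanish with $\delta$ into the gap between the two sides. The upper limit makes this reading explicit. Example 4.5 shows that the conclusion can fail if the gap is allowed to close.

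**Proof.** Fix $\tau$ as in the statement, which is possible by iv). Since $\|X\|\gamma\tau=\alpha\tau\|X\|^{-1}<r$, there is $\eta>0$ with
$$
\sqrt{\eta(\eta+\gamma\tau)/\alpha}+\|X\|(\eta+\gamma\tau)<r. \tag{4.1}
$$

By i), both $v_0^{(k)}-v^\dagger$ and $Xw_0^{(k)}-y^\dagger=\gamma^{-1}(v_0^{(k+1)}-v_0^{(k)})$ tend to zero. So we can fix $\underline k\ge1$ such that
$$
\|v_\delta^{(\underline k)}-v^\dagger\|<\eta
\qquad\text{and}\qquad
\|Xw_\delta^{(\underline k)}-y_\delta\|+\delta<\eta \tag{4.2}
$$
hold for $\delta=0$. The iterates of index $\underline k$ are continuous functions of the data, so (4.2) also holds for all small $\delta>0$.

Take such a $\delta$ and any $k$ with $\underline k\le k\le\tau/\delta$. Write $v,w,z$ for $v_\delta^{(k)},w_\delta^{(k)},z_\delta^{(k)}$. Lemma 3.1 and (4.2) give
$$
\|v-v^\dagger\|\le\eta+\gamma\tau
\qquad\text{and}\qquad
\|X(w-w^\dagger)\|\le\|Xw-y_\delta\|+\delta\le\eta .
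$$
Thus $\|z-z^\dagger\|\le\|X\|(\eta+\gamma\tau)$, and by (2.1),
$$
\alpha\|w-w^\dagger\|^2\le-\langle v-v^\dagger,\,X(w-w^\dagger)\rangle\le\eta(\eta+\gamma\tau).
$$
By (4.1), the point $w+z$ lies in $\mathcal B(w^\dagger+z^\dagger,r)$.

This ball is connected, its centre belongs to $\mathcal U_\epsilon$, and it does not meet $\mathrm{bdy}(\mathcal U_\epsilon)$. It is therefore contained in $\mathcal U_\epsilon$. Hence $w+z=w'+z'$ for some $w'\in\mathcal M$ and $z'\in\partial R_\alpha(w')$. Now (2.1) gives $\alpha\|w-w'\|^2\le-\|w-w'\|^2$, so $w=w'\in\mathcal M$.

Finally, $k_\delta\to\infty$ and $\limsup\delta k_\delta<\tau$, so $\underline k<k_\delta<\lfloor\tau/\delta\rfloor$ for small $\delta$. $\square$

**Remark 4.3.** The stopping rule enters only in the last line, so (3.2) can be replaced by any rule with $k_\delta\to\infty$ that satisfies iv). The noisy iteration need not converge, and $(P_\delta)$ may be infeasible.

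### 4.2 The role of the assumptions

From ii) and iii), the proof used only $z^\dagger\in\partial R_\alpha(w^\dagger)$ and $w^\dagger\in\mathcal M$. The purpose of these two assumptions is to guarantee $r>0$, which iv) already presupposes. This guarantee is known [10] and is a form of finite identification [8, 11]. Although the theorem does not depend on it, we include a proof for completeness. It follows the approach of [6, 7]: minimize on the manifold, then show that the subgradient inclusion persists.

**Proposition 4.4.** *Under ii) and iii), $r>0$ for every $\epsilon>0$.*

**Proof.** The properties in Definition 2.1 pass from $R$ to $R_\alpha$, since $\partial R_\alpha(w)=\partial R(w)+\alpha w$. Suppose $r=0$, and take $u_j\notin\mathcal U_\epsilon$ with $u_j\to u^\dagger:=w^\dagger+z^\dagger$.

Let $K\subset\mathcal B(w^\dagger,\epsilon)$ be a compact neighbourhood of $w^\dagger$ in $\mathcal M$ on which the smoothness property holds. Let $w_j$ minimize $R_\alpha+\frac12\|\cdot-u_j\|^2$ over $K$. Every cluster point of $(w_j)$ minimizes $R_\alpha+\frac12\|\cdot-u^\dagger\|^2$ over $K$, and $w^\dagger$ is the unique global minimizer of this function. Hence $w_j\to w^\dagger$ and $z_j:=u_j-w_j\to z^\dagger$.

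Take $j$ large. The closed convex set $\partial R_\alpha(w_j)$ is nonempty by continuity, and it does not contain $z_j$ because $u_j\notin\mathcal U_\epsilon$. Let $s_j$ be the projection of $z_j$ onto it, and put $h_j=(z_j-s_j)/\|z_j-s_j\|$. Then
$$
\langle h_j,\,q-z_j\rangle\le0\qquad\text{for all }q\in\partial R_\alpha(w_j). \tag{4.3}
$$
At $w_j$, the tangential components of $z_j$ and $s_j$ both equal the gradient of $R_\alpha|_{\mathcal M}$. For $z_j$ this is the first-order condition on $K$. For $s_j$ it holds because $w_j$ minimizes $R_\alpha-\langle s_j,\cdot\rangle$. So $h_j$ is normal to $\mathcal M$ at $w_j$, and along a subsequence it converges to a unit normal $h$ at $w^\dagger$.

By sharpness and (SC), $z^\dagger+th\in\partial R_\alpha(w^\dagger)$ for some $t>0$. By continuity, this point is a limit of points $q_j\in\partial R_\alpha(w_j)$. Putting $q=q_j$ in (4.3) and passing to the limit gives $t\le0$, a contradiction. $\square$

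The next example shows that the inequality in iv) has to be uniform in $\delta$.

**Example 4.5.** Let $\alpha=\epsilon=1$ and
$$
X=\begin{pmatrix}1/\sqrt2&1/\sqrt2&0\\0&0&1\end{pmatrix},\qquad
R(w)=w_2+\sqrt{w_2^2+w_3^2},\qquad
w^\dagger=(1,0,0),\qquad y_\delta=y^\dagger+(0,\delta).
$$
Then $\|X\|=\gamma=1$, and $R$ is partly smooth at $w^\dagger$ relative to $\mathcal M=\mathbb R\times\{0\}^2$. We have $\partial R_\alpha(t,0,0)=\{t\}\times D$, where $D$ is the closed unit disc centred at $(1,0)$. As long as all earlier iterates lie in $\mathcal M$, induction in (3.1) gives
$$
z_\delta^{(k)}=\big(1-2^{-k},\,1-2^{-k},\,k\delta\big),
\qquad\text{so that}\qquad
w_\delta^{(k)}\in\mathcal M\iff4^{-k}+k^2\delta^2\le1. \tag{4.4}
$$
For $\delta=0$ this shows that $v_0^{(k)}=-Xz_0^{(k)}$ converges and that $z^\dagger=(1,1,0)$. Thus i)–iii) hold. Also $\mathcal U_1=\,]0,4[\,\times D$, so $r=1$.

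Let $k_\delta$ be the largest integer with $\delta k_\delta<1$. For small $\delta$ this rule has the form (3.2) with $c=3/4$, and $\alpha c_\delta\|X\|^{-1}<r$ for each $\delta$. For $k<k_\delta$ we have
$$
4^{-k}+k^2\delta^2\le\frac1{k+1}+\frac k{k+1}=1,
$$
so (4.4) is valid at $k=k_\delta$. Given $N\ge1$, take $\delta<1/N$ so close to $1/N$ that $k_\delta=N$ and $4^{-N}+N^2\delta^2>1$. Then $w_\delta^{(k_\delta)}\notin\mathcal M$. Since $N$ is arbitrary, this happens at arbitrarily small noise levels.

## 5 Conclusions

Model consistency of early-stopped DGD follows from strong monotonicity and from the continuity of a single iterate with respect to the data. No error rate is needed, and one estimate covers every iteration between a fixed index and $\tau/\delta$. The accelerated method, the continuous-time dynamics and the local error analysis of [1] are separate results that we have not revisited.

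## References

[1] J. Gao, C. Molinari, S. Villa and J. Liang. Model consistency of the iterative regularization of dual ascent for low-complexity regularization. arXiv:2504.11254, 2025.

[2] S. Villa, S. Matet, B. C. Vũ and L. Rosasco. Implicit regularization with strongly convex bias: stability and acceleration. *Analysis and Applications* 21, 2023. See also arXiv:1707.05422.

[3] S. Osher, Y. Mao, B. Dong and W. Yin. Fast linearized Bregman iteration for compressive sensing and sparse denoising. *Communications in Mathematical Sciences* 8, 2010.

[4] Q. Jin and W. Wang. Dual gradient flow for solving linear ill-posed problems in Banach spaces. arXiv:2209.05682, 2022.

[5] M. Hanke, A. Neubauer and O. Scherzer. A convergence analysis of the Landweber iteration for nonlinear ill-posed problems. *Numerische Mathematik* 72, 1995.

[6] S. Vaiter, G. Peyré and J. Fadili. Model consistency of partly smooth regularizers. *IEEE Transactions on Information Theory* 64, 2018.

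[7] A. S. Lewis. Active sets, nonsmoothness, and sensitivity. *SIAM Journal on Optimization* 13, 2002.

[8] W. L. Hare and A. S. Lewis. Identifying active constraints via partial smoothness and prox-regularity. *Journal of Convex Analysis* 11, 2004.

[9] S. Osher, F. Ruan, J. Xiong, Y. Yao and W. Yin. Sparse recovery via differential inclusions. *Applied and Computational Harmonic Analysis* 41, 2016.

[10] Z. Qin and J. Liang. Partial smoothness, subdifferentials and set-valued operators. arXiv:2501.15540, 2025.

[11] A. Daniilidis, W. Hare and J. Malick. Geometrical interpretation of the predictor-corrector type algorithms in structured optimization problems. *Optimization* 55, 2006.
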